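# Equilibrium Computation under Two-Sided Gradient Dominance: Optimal Complexity and a Square-Root Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-sided gradient dominance is the property through which policy gradient methods are shown to solve zero-sum stochastic games, although the payoff is nonconvex-nonconcave. It is known to guarantee polynomial-time convergence, but the optimal rate has been unknown. We determine this rate up to absolute constants. Reaching duality gap $\varepsilon$ takes $\Theta(\varepsilon^{-3})$ exact gradients or $\Theta(\varepsilon^{-7})$ stochastic gradients, against $\varepsilon^{-1}$ and $\varepsilon^{-2}$ for convex-concave games. The bounds also match in the smoothness, the diameter, the dominance constant and the variance, and the lower bound holds for all randomized algorithms. When dominance holds only up to an additive slack $\delta$, we show that the best accuracy attainable with a dimension-free number of queries is of order $\sqrt\delta$, whereas a single player can attain order $\delta$.

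## 1 Introduction

This paper concerns zero-sum games

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y} f(x,y),\tag{1}$$

where $\mathcal X,\mathcal Y$ are compact convex sets and $f$ is smooth. In place of convexity, we assume that each player's suboptimality is at most a constant times the improvement predicted by that player's gradient. The standard example is a zero-sum stochastic game with directly parameterized policies. Fixing one policy leaves the opponent with a Markov decision process, whose value is gradient dominated when a distribution mismatch coefficient is bounded [1]. Daskalakis, Foster and Golowich [6] isolated this *two-sided gradient dominance* and showed that it suffices for polynomial convergence of two-timescale stochastic gradient descent ascent (GDA).

With one player, projected gradient descent reaches accuracy $\varepsilon$ in $O(1/\varepsilon)$ steps under gradient dominance [18], as it does under convexity. The guarantees for two players are much weaker than their convex-concave counterparts, and it has been unclear whether this is avoidable. We therefore ask: ***How many gradients are needed to solve a game that is gradient dominated on both sides?***

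We settle this question in the dimension-free oracle model. Let $L$ be the smoothness, $D$ the diameter, $C$ the dominance constant and $\sigma^2$ the variance. The complexity is

$$\Theta\Big(\kappa^3+\frac{\sigma^2\kappa^6}{L\varepsilon}\Big),\qquad \kappa:=\frac{LC^2D^2}{\varepsilon}.$$

The upper bound is a new analysis of Smoothed GDA [22]. The lower bound is our main contribution. Its construction also gives a threshold for approximate dominance: the complexity is unchanged while the slack is below a small multiple of $\varepsilon/\kappa$, and it has no dimension-free bound once the slack exceeds a large multiple of $\varepsilon/\kappa$. Table 1 collects the rates.

| Assumption | Measure | Result | Exact gradients | Stochastic gradients |
|---|---|---|---|---|
| Convex-concave | Duality gap | [8] | $O(\varepsilon^{-1})$ | $O(\varepsilon^{-2})$ |
| One-point concave in $y$ | Stationarity | [15] | $O(\varepsilon^{-4})$ | $O(\varepsilon^{-8})$ |
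| Two-sided dominance | Primal gap | [6] | $\mathrm{poly}(1/\varepsilon)$ | $\mathrm{poly}(1/\varepsilon)$ |
| Two-sided dominance, $\delta\ll\varepsilon^2$ | Primal or duality gap | Theorems 4.1, 4.2 | $\Theta(\varepsilon^{-3})$ | $\Theta(\varepsilon^{-7})$ |
| Two-sided dominance, $\delta\gg\varepsilon^2$ | Primal or duality gap | Theorem 5.1 | unbounded | unbounded |

*Table 1: Dimension-free query complexity, showing only the dependence on $\varepsilon$.*

## 2 Prior Art

**Gradient-dominated games.** The closest work is [6], which introduced the setting, including the additive slack. Kalogiannis et al. [10] treat zero-sum convex Markov games by regularizing their hidden convex-concave structure. The related two-sided Polyak–Łojasiewicz (PL) condition, which uses the squared gradient and yields linear rates, is studied in [19, 5]. For two-sided gradient dominance we know of no lower bound beyond those inherited from convex-concave and single-player problems.

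**Smoothed GDA.** The algorithm and the form of its potential function are due to Zhang et al. [22]. It was later analyzed under a one-sided PL condition [20], Kurdyka–Łojasiewicz conditions [12] and one-point concavity [15]. Our bound on the dual error follows this line. Tyurin et al. [16] report an analysis under the two-sided PL condition that applies a PL inequality to the potential, and our recursion is of the same type.

**Lower bounds.** We use zero chains, radial clipping and random rotations as in Carmon et al. [4], and the Bernoulli oracle of Arjevani et al. [2]. Chains without spurious critical points appear in Yue et al. [21]. Placing a dual chain between consecutive primal coordinates is the method behind the bounds for nonconvex-strongly-concave [11], nonconvex-PL [13] and nonconvex-concave problems [14, 17]. Those instances impose a condition on one player only. With no condition on either player, even stationary points are hard to find [7, 3].

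## 3 Smoothed GDA

Algorithm 1 keeps a slowly moving anchor $z$. The minimizer tracks a proximal response around the anchor, while the maximizer takes projected gradient steps. We write $\Pi$ for Euclidean projection.

> **Algorithm 1: Smoothed GDA**
>
> **Input:** anchor rate $\beta$, horizon $T$, batch size $\mathsf b$, points $x_0=z_0\in\mathcal X$ and $y_0\in\mathcal Y$.
>
> **For** $t=0,\dots,2T-1$:
> 1. Let $(\hat g_x,\hat g_y)$ be the average of $\mathsf b$ stochastic gradients at $(x_t,y_t)$.
> 2. Set $x_{t+1}=\Pi_{\mathcal X}(z_t-\hat g_x/(2L))$ and $y_{t+1}=\Pi_{\mathcal Y}(y_t+\hat g_y/(12L))$.
> 3. Set $z_{t+1}=z_t+\beta(x_t-z_t)$.
>
> **Output:** $(x_t,y_t)$ with $t$ uniform in $\{T+1,\dots,2T\}$.

## 4 Gradient-Dominated Case

We first fix the accuracy measure and the assumptions.

**Definition 1 (Duality Gap).** Let $\Phi(x)=\max_y f(x,y)$, $\Psi(y)=\min_x f(x,y)$ and $\Phi^*=\min_x\Phi(x)$. The duality gap is $\mathrm{Gap}(x,y)=\Phi(x)-\Psi(y)$. It is at least the primal gap $\Phi(x)-\Phi^*$.

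**Assumption 1 (Smoothness).** The sets $\mathcal X,\mathcal Y$ are compact and convex with diameter at most $D$, and $\nabla f$ is $L$-Lipschitz on $\mathcal X\times\mathcal Y$.

**Assumption 2 (Two-Sided Gradient Dominance).** There are $C\ge1$ and $\delta\ge0$ such that, for all $(x,y)$,

$$f(x,y)-\Psi(y)\le C\max_{x'\in\mathcal X}\langle\nabla_xf(x,y),x-x'\rangle+\delta,$$
$$\Phi(x)-f(x,y)\le C\max_{y'\in\mathcal Y}\langle\nabla_yf(x,y),y'-y\rangle+\delta.$$

**Assumption 3 (Bounded Variance).** Given the past and a query in $\mathcal X\times\mathcal Y$, the oracle returns an unbiased estimate of $\nabla f$ with mean squared error at most $\sigma^2$.

Convex-concave games satisfy Assumption 2 with $C=1$ and $\delta=0$. An algorithm may be randomized and may perform arbitrary computation between queries.

**Main techniques.** The hard game makes a player walk along a *spine* of $n\asymp\kappa$ coordinates. Each step is concealed until the opponent opens a *lock*, a chain of $n^2$ coordinates with gradients of size $1/n$. This accounts for $n^3$ queries. However, concealing the spine removes the first player's gradient while that player is far from optimal, which violates Assumption 2.

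We supply the missing gradient through a *decoy*. While a lock is closed, the decoy offers a direction of constant slope until the player has gained a constant fraction of the whole gap. The opponent can quickly undo all but $O(1)$ of this gain, and doing so produces a new direction. The decoy can be arbitrarily long at no cost in smoothness or diameter. It is modeled on the shift in Kakutani's fixed-point-free map of the Hilbert ball [9]. Finally, an algorithm may solve the game from either side, so we couple two copies of the construction with the roles exchanged.

### 4.1 Convergence of Smoothed GDA

**Theorem 4.1.** *There is an absolute constant $c>0$ such that the following holds. Let Assumptions 1–3 hold with $0<\varepsilon\le LD^2$ and $\delta\le c^2\varepsilon/\kappa$. Choose $\beta=(c/\kappa)^2$, $T=\lceil\beta^{-3/2}\rceil$ and $\mathsf b=\max\{1,\lceil\sigma^2/(\beta LCD)^2\rceil\}$. Then the output of Algorithm 1 satisfies $\mathbb E\,\mathrm{Gap}\le\varepsilon$, and the number of queries is*

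$$O\Big(\kappa^3+\frac{\sigma^2\kappa^6}{L\varepsilon}\Big).$$

The proof is in Appendix A. It needs no bound on the gradient norm or on the initial gap. The saving of a factor $1/\varepsilon$ over the stationarity rates of [15] comes from the fact that the potential is itself gradient dominated.

### 4.2 A matching lower bound

**Theorem 4.2.** *There is an absolute constant $c>0$ such that the following holds. Let $C\ge1$, $\sigma\ge0$, $0<\varepsilon\le cLD^2$ and*

$$T\le c\Big(\kappa^3+\frac{\sigma^2\kappa^6}{L\varepsilon}\Big).$$

*There is a dimension, polynomial in $\kappa$ and $T$, in which every algorithm with $T$ queries has $\mathbb E[\Phi(\hat x)-\Phi^*]>\varepsilon$ on some instance satisfying Assumptions 1–3 with $\delta=0$. Here $\hat x$ is the output, and both domains are Euclidean balls.*

The proof is in Appendix B. Thus finding one player's strategy is already as hard as finding an equilibrium. The theorem covers $C=1$, where Assumption 2 is exactly the first-order certificate that convexity provides. It concerns the black-box class: faster algorithms for stochastic games must use more than these three assumptions.

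## 5 Approximately Gradient-Dominated Case

Forced exploration and restricted policy classes lead to $\delta>0$. A single player then loses only $\delta$, since every stationary point is $\delta$-optimal. The analysis in [6] and Theorem 4.1 both lose order $\sqrt\delta$. The next result shows that this loss is necessary.

**Theorem 5.1.** *There are absolute constants $c,c'>0$ such that the following holds. Let $C\ge1$, $0<\varepsilon\le cLD^2$ and $\delta\ge c'\varepsilon/\kappa$. For every $T$ there is a dimension in which every algorithm with $T$ exact gradient queries has $\mathbb E[\Phi(\hat x)-\Phi^*]>\varepsilon$ on some game satisfying Assumptions 1 and 2. This game has an exact saddle point.*

The proof is also in Appendix B. Together with Theorem 4.1, it identifies the best dimension-free accuracy as $\Theta(CD\sqrt{L\delta})$, whenever this quantity is below a small multiple of $LD^2$.

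## 6 Conclusions and Path Forward

We determined the oracle complexity of games under two-sided gradient dominance, and the amount of slack that such games tolerate. The dimension of our hard instances grows with the number of queries, so the complexity in fixed dimension remains open. It is also open whether the same lower bounds hold under hidden convexity-concavity, and how much smooth sample gradients can help.

## References

[1] A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods. JMLR, 2021.

[2] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.

[3] M. Bernasconi, M. Castiglioni. The complexity of min-max optimization with product constraints. 2026.

[4] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.

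[5] L. Chen, B. Yao, L. Luo. Faster stochastic algorithms for minimax optimization under Polyak–Łojasiewicz conditions. NeurIPS, 2022.

[6] C. Daskalakis, D. Foster, N. Golowich. Independent policy gradient methods for competitive reinforcement learning. NeurIPS, 2020.

[7] C. Daskalakis, S. Skoulakis, M. Zampetakis. The complexity of constrained min-max optimization. STOC, 2021.

[8] A. Juditsky, A. Nemirovski, C. Tauvel. Solving variational inequalities with stochastic mirror-prox algorithm. Stochastic Systems, 2011.

[9] S. Kakutani. Topological properties of the unit sphere of a Hilbert space. Proc. Imp. Acad. Tokyo, 1943.

[10] F. Kalogiannis, E.-V. Vlatakis-Gkaragkounis, I. Gemp, G. Piliouras. Solving zero-sum convex Markov games. ICML, 2025.

[11] H. Li, Y. Tian, J. Zhang, A. Jadbabaie. Complexity lower bounds for nonconvex-strongly-concave min-max optimization. NeurIPS, 2021.

[12] J. Li, L. Zhu, A. M.-C. So. Nonsmooth nonconvex-nonconcave minimax optimization: primal-dual balancing and iteration complexity analysis. Math. Program., 2025.

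[13] S. Pan, J. Li. Lower bounds for nonconvex-PŁ minimax optimization. arXiv:2608.26799.

[14] S. Pan, T. Zheng, J. Li. Optimal deterministic first-order oracle complexity for nonconvex-concave minimax optimization. arXiv:2609.14235.

[15] W. Shen, M. Huang, J. Zhang, C. Shen. Stochastic smoothed gradient descent ascent for federated minimax optimization. AISTATS, 2024.

[16] A. Tyurin, Q. Pham, V. Khrulkov, I. Oseledets. LongTails: automated research in optimization. arXiv:2611.13872.

[17] Q. Wu, Z. Gu, J. Yang. Lower bounds for nonconvex-concave minimax optimization. arXiv:2609.14233.

[18] L. Xiao. On the convergence rates of policy gradient methods. JMLR, 2022.

[19] J. Yang, N. Kiyavash, N. He. Global convergence and variance-reduced optimization for a class of nonconvex-nonconcave minimax problems. arXiv:2002.09621.

[20] J. Yang, A. Orvieto, A. Lucchi, N. He. Faster single-loop algorithms for minimax optimization without strong concavity. AISTATS, 2022.

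[21] P. Yue, C. Fang, Z. Lin. On the lower bound of minimizing Polyak–Łojasiewicz functions. COLT, 2023.

[22] J. Zhang, P. Xiao, R. Sun, Z.-Q. Luo. A single-loop smoothed gradient descent-ascent algorithm for nonconvex-concave min-max problems. NeurIPS, 2020.

# Appendix

Appendix A proves the upper bound, and Appendix B proves both lower bounds. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants only.

## A Proof of the Upper Bound

### A.1 Overview of proof techniques

Rescale $f$ so that $L=1$, put $K=CD\ge D$, and take $c$ small enough that $\beta\le1/600$. For $z\in\mathcal X$ define

$$F(x,y,z)=f(x,y)+\|x-z\|^2,\qquad g(y,z)=\min_{x\in\mathcal X}F(x,y,z),\qquad p(z)=\min_{x\in\mathcal X}\{\Phi(x)+\|x-z\|^2\}.$$

The function $F$ is 1-strongly convex in $x$. Its minimizer $\bar x(y,z)$ satisfies $\bar x=\Pi_{\mathcal X}(z-\nabla_xf(\bar x,y)/2)$, and hence

$$\|\bar x(y,z)-\bar x(y',z')\|\le\|y-y'\|+2\|z-z'\|.\tag{2}$$

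We use the potential

$$W=[p(z)-\Phi^*]+[p(z)-g(y,z)]+\|x-\bar x(y,z)\|^2,$$

whose three terms are nonnegative. We show that one residual controls both the decrease of $W$ and its size.

Consider one iteration $(x,y,z)\to(x^+,y^+,z^+)$. Let $\xi$ be the norm of the gradient error, and write

$$a=\|x-\bar x(y,z)\|,\quad b=\|y^+-y\|,\quad h=\|x-z\|,\quad \rho=a+b+h+\xi,\quad e=p(z)-g(y^+,z).$$

Put $\tilde x=\bar x(y^+,z)$ and $\check x=\bar x(y^+,z^+)$. By (2), $\|\tilde x-x\|\le a+b$ and $\|\check x-x\|\le a+b+2\beta h$. The fixed-point equation also gives $\|x^+-\bar x(y,z)\|\le(a+\xi)/2$.

### A.2 Proof of technical lemmas

The first lemma bounds the change in the potential.

**Lemma A.1.** $W^+\le W-a^2/4-b^2-\beta h^2+16\beta e+2\xi^2$.

*Proof.* The projection gives $\langle\hat g_y,y^+-y\rangle\ge12b^2$. By smoothness,

$$g(y^+,z)-g(y,z)\ge f(\tilde x,y^+)-f(\tilde x,y)\ge12b^2-(a+b+\xi)b-\tfrac12b^2\ge8b^2-\tfrac18a^2-\tfrac12\xi^2.\tag{3}$$

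Let $x^*$ attain $p(z)$. Since $F(x^*,y^+,z)\le p(z)$, strong convexity gives $\|x^*-\tilde x\|^2\le2e$. Using $x^*$ as a candidate for $p(z^+)$ and $\check x$ as a candidate for $g(y^+,z)$, we get

$$p(z^+)-p(z)\le-2\beta\langle x^*-z,x-z\rangle+\beta^2h^2,$$
$$g(y^+,z^+)-g(y^+,z)\ge-2\beta\langle\check x-z,x-z\rangle+\beta^2h^2.$$

So the anchor step changes $2p-g$ by at most

$$-2\beta h^2+5\beta^2h^2+6\beta h(a+b)+4\beta h\sqrt{2e}\le-\tfrac54\beta h^2+5\beta^2h^2+72\beta(a^2+b^2)+16\beta e.\tag{4}$$

Finally, $\|x^+-\check x\|\le(a+\xi)/2+b+2\beta h$, so

$$\|x^+-\check x\|^2\le\tfrac12a^2+\tfrac32\xi^2+6b^2+24\beta^2h^2.\tag{5}$$

Combine (3)–(5) and use $\beta\le1/600$. ∎

The next lemma uses dominance on both sides.

**Lemma A.2.** *We have $e\lesssim K(a+b+\xi)+\delta$ and $\mathrm{Gap}(x^+,y^+)+W^+\lesssim K\rho+\delta$.*

*Proof.* For all $y'\in\mathcal Y$, the projection gives $\langle\hat g_y,y'-y^+\rangle\le12bD$. By Assumptions 1 and 2, every $x'\in\mathcal X$ satisfies

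$$\Phi(x')-f(x',y^+)\le K(13b+\xi+\|x'-x\|)+\delta.\tag{6}$$

Since $e\le\Phi(\tilde x)-f(\tilde x,y^+)$, the first claim follows.

Similarly, $\langle\hat g_x,x^+-x'\rangle\le2D\|x^+-z\|$, so $f(x^+,y^+)-\Psi(y^+)\lesssim K\rho+\delta$. Adding (6) at $x'=x^+$ bounds the gap.

For the potential, note that

$$p(z^+)-\Phi^*\le\mathrm{Gap}(x^+,y^+)+\|x^+-z^+\|^2,\qquad p(z^+)-g(y^+,z^+)\le\Phi(\check x)-f(\check x,y^+).$$

Apply (6) at $x'=\check x$. The distances $\|x^+-z^+\|$ and $\|x^+-\check x\|$ are at most $D$ and are $O(\rho)$, so their squares are $O(K\rho)$. ∎

### A.3 Proof of Theorem 4.1

The parameters ensure $\mathbb E\xi^2\le\beta^2K^2$ and $\delta\le\beta K^2$. By Lemma A.2 and Young's inequality,

$$16\beta e\le a^2/8+b^2/2+\xi^2+O(\beta^2K^2).$$

Lemma A.1 then yields

$$\mathbb EW_{t+1}\le\mathbb EW_t-\tfrac\beta4\mathbb E\rho_t^2+O(\beta^2K^2).\tag{7}$$

Put $u_t=\mathbb EW_t/K^2$. Lemma A.2 gives $u_1\lesssim1$ and $u_{t+1}^2\lesssim\mathbb E\rho_t^2/K^2+\beta^2$. Hence, for an absolute $c_0>0$,

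$$u_{t+1}+c_0\beta u_{t+1}^2\le u_t+O(\beta^2).$$

For a large absolute constant $C_0$, the sequence $C_0((1+\beta t)^{-1}+\sqrt\beta)$ satisfies the reverse inequality and bounds $u_1$. Since $u\mapsto u+c_0\beta u^2$ is increasing, it bounds every $u_t$. In particular, $u_T\lesssim\sqrt\beta$.

Summing (7) over $T\le t<2T$ shows that the average of $\mathbb E\rho_t^2$ is $O(\beta K^2)$. By Lemma A.2, the expected gap of the output is $O(K^2\sqrt\beta)=O(c\varepsilon)$, which is at most $\varepsilon$ for small $c$. The number of queries is $2T\mathsf b$, which has the stated order. ∎

## B Proof of the Lower Bounds

### B.1 Overview of proof techniques

We build a game with smoothness $O(1)$ and initial gap of order $n$. We then check dominance, show that the game reveals its coordinates slowly, and rotate and rescale it.

Let $n$ be a sufficiently large multiple of 8, let $m\ge2$ be even, and let $M\ge1$. Put

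$$I=n/8,\qquad \tau=\frac1{100\sqrt M},\qquad \varrho=\Lambda\sqrt n,$$

where the absolute constant $\Lambda\ge1$ is fixed in Lemma B.4. No hidden constant depends on $n$, $m$, $M$ or the dimension.

**Scalar functions.** Fix a smooth nonincreasing $\chi$ that equals 1 on $(-\infty,1]$ and 0 on $[2,\infty)$. Fix a smooth, concave, nondecreasing $S$ with $S(t)=t$ for $t\le1$ and $S(t)=2$ for $t\ge3$. Let

$$A(t)=3(1-\chi(2t-1)),\qquad \psi(t)=\begin{cases}1-(t-1)_+^2/8,&t\le3,\\(5-t)_+^2/8,&t\ge3.\end{cases}$$

Thus $A=0$ on $(-\infty,1]$ and $A=3$ on $[3/2,\infty)$, while $\psi$ is nonincreasing and $\frac12$-Lipschitz. For $u\in\mathbb R^k$, with $u_0=2$, define

$$\Gamma_k(u)=\sum_{j=1}^k\psi(u_j+A(u_{j-1})),\qquad \nu_\theta(u)=\sum_{j=1}^k(-u_j-\theta)_+^2.$$

**One gadget.** A gadget has four blocks, each in $\mathbb R^d$. The *attacker* owns $s,r$, and the *defender* owns $v,w$. We use $n$ coordinates of $s$, $M$ coordinates of each of $r,w$, and $Im$ coordinates of $v$, grouped as $v_1,\dots,v_I\in\mathbb R^m$. Only the norm $\|r\|$ involves the unused coordinates.

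The spine and the locks are

$$P=\Gamma_n(s),\qquad \ell_i=\Gamma_m(\sqrt m\,v_i)/m.$$

The weights

$$\omega_i=\chi(4w_M)\,\chi\Big(2\sum_{l=i+1}^n(1-\chi(2s_l))\Big)$$

select the relevant lock. With $K_0=1+3\|\chi'\|_\infty$, define

$$G=\sum_{i=1}^I\omega_iA(s_i)\ell_i,\qquad E=\sum_{i=1}^I\omega_i\Big[K_0A(s_i)\ell_i-(1-\chi(6\ell_i))\big(1-\psi(s_{i+1}+A(s_i))\big)\Big].$$

The term $E$ will conceal the spine, and $G$ will switch on the decoy.

For the decoy, clip $r$ to $\zeta=\gamma r$, where $\gamma=S(\|r\|/\varrho)/(\|r\|/\varrho)$ and $\gamma=1$ at $r=0$. Then $\|\zeta\|\le2\varrho$. With $w_0=1$, define for $1\le j\le M$

$$e_j=(\zeta_j-w_j-2\tau)_+,\qquad o_j=(\zeta_j+S(w_{j-1})-2\tau)_+,\qquad N_j=\sum_{l=j}^M\big[e_l^2+(w_l-\tau)_+^2\big].$$

With $c_2=1/(240\|\chi'\|_\infty)\le1/240$, set

$$q=\sum_{j}e_j^2,\qquad B=1+\sum_j\chi(N_j)o_j^2,\qquad \alpha=9\varrho^2S\Big(\frac q{9\varrho^2}\Big)+c_2GB.$$

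The four blocks carry the penalties

$$\nu_s=\nu_1(s),\qquad \nu_r=\nu_\tau(r)+(\|r\|-3\varrho)_+^2,\qquad \nu_v=\nu_{1/\sqrt m}(v),\qquad \nu_w=\nu_\tau(w).$$

**The game.** Take two gadgets. Player $x$ attacks in gadget 1 and defends in gadget 2, and player $y$ has the other roles. Each player's domain is the centered ball of radius $R$ in $\mathbb R^{4d}$. Let $\mathrm{pen}$ be the sum of a player's four penalties. For $\{i,j\}=\{1,2\}$, put

$$\varphi_i=1-\chi\Big(\frac{4P_j}n-1\Big),\quad a_i=\frac{\varphi_i\alpha_i}n,\quad \Delta_i=\frac{\varphi_iE_i}n+\frac{a_i}{1+7a_j},\quad U_i=\Big(\frac{P_i}n-\Delta_i\Big)_+.$$

Note that $\varphi_i=0$ when $P_j\le n/2$, and $\varphi_i=1$ when $P_j\ge3n/4$. For a small absolute constant $\eta>0$, chosen after $\Lambda$, define

$$f=H+\mathrm{pen}(x)-\mathrm{pen}(y),\qquad H=\eta n(U_1^2-U_2^2).\tag{8}$$

Exchanging the players changes the sign of $f$, so it suffices to check dominance for $x$.

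We use two elementary facts throughout. A nonnegative function $F$ on a Euclidean space with $O(1)$-Lipschitz gradient satisfies $\|\nabla F\|^2\lesssim F$. A sum of entrywise nonpositive vectors has norm at least that of each summand.

### B.2 Proof of technical lemmas

We begin with the basic chain.

**Lemma B.1.** *The function $\Gamma_k$ takes values in $[0,k]$, vanishes at $(2,\dots,2)$, and is nonincreasing in each coordinate. Its partial derivatives are $O(1)$, its gradient is $O(1)$-Lipschitz, and*

$$\|\nabla\Gamma_k\|+\sqrt{\nu_1}\ge\tfrac18\min\{1,\sqrt{\Gamma_k}\}.$$

*Proof.* Each summand is nonincreasing, has bounded first and second derivatives, and involves two adjacent coordinates. This gives every claim except the inequality. It also gives $|\partial_j\Gamma_k|\ge|\psi'(t_j)|$, where $t_j=u_j+A(u_{j-1})$.

If some $u_j\le-3/2$, then $\sqrt{\nu_1}\ge1/2$. Otherwise, let $j$ be the first index with $u_j<3/2$. If it exists, then $t_j\in[3/2,9/2]$ and $|\psi'(t_j)|\ge1/8$. If it does not exist, every $t_j\ge9/2$, where $\psi'^2=\psi/2$. In that case $\|\nabla\Gamma_k\|^2\ge\Gamma_k/2$. ∎

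The next lemma records the regularity of a gadget.

**Lemma B.2.**

1. *At most one of the numbers $\omega_iA(s_i)$ is nonzero. Moreover, $0\le G\le3$, $G\le E\le K_0G$ and $\partial E/\partial\ell_i\ge\omega_iA(s_i)$. If $G>0$, then $P\ge1$ and $w_M<1/2$.*
2. *We have $\sum_{j:N_j<2}o_j^2\le40$. As a function of $(\zeta,w)$, $B$ has an $O(1)$-bounded, $O(1)$-Lipschitz gradient.*
3. *The functions $P,G,E,\alpha$ have $O(1)$-Lipschitz gradients, and $\alpha\lesssim n$. There is an absolute $C_1\ge1$, independent of $\Lambda$, with $\|\nabla_sE\|+\|\nabla_s\alpha\|\le C_1\sqrt G$.*

*Proof.* (1) If $\omega_i>0$, then $w_M<1/2$ and $s_l<1$ for all $l>i$. If $A(s_i)>0$, then $s_i>1$. So at most one product is nonzero, and in that case the last summand of $P$ equals 1.

When $\omega_i>0$, we have $0\le1-\psi(s_{i+1}+A(s_i))\le A(s_i)/2$. The bracket in $E$ vanishes at $\ell_i=0$, and its derivative in $\ell_i$ therefore lies in $[A(s_i),K_0A(s_i)]$. The remaining claims follow.

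(2) The set $J=\{j:N_j<2\}$ is a suffix of $\{1,\dots,M\}$, and $o_j\le e_j+(w_j)_+ +S(w_{j-1})_+$. On $J$, these three vectors have norms at most $\sqrt2$, $\sqrt2+0.01$ and $2+\sqrt2+0.01$. This proves the bound 40.

Each $N_j$ has an $O(1)$-Lipschitz gradient, so $\chi(N_j)$ has $O(1)$ gradient and Hessian. Hessians here are understood almost everywhere. Only indices in $J$ contribute to $\nabla^2B$, through three kinds of terms.

- The sum $\sum_j o_j^2\nabla^2\chi(N_j)$ is $O(1)$ by the bound 40.
- The sum $\sum_j\chi(N_j)\nabla^2o_j^2$ is block diagonal in the disjoint pairs $(\zeta_j,w_{j-1})$, with $O(1)$ blocks.
- For a unit vector $z$, Cauchy–Schwarz over these pairs gives $\sum_{j\in J}|\langle\nabla o_j^2,z\rangle|\lesssim1$. This bounds the cross terms.

The gradient bound follows from $0\le B\le41$.

(3) The sum inside $\omega_i$ is nonnegative with $O(1)$-Lipschitz gradient. Hence $\omega_i$, like $\ell_i$, has $O(1)$ value, gradient and Hessian. The same holds for each summand of $G$ and $E$. These summands are nonnegative and have disjoint positivity sets. The Hessian of each vanishes almost everywhere on its zero set, so $G$ and $E$ have $O(1)$ Hessians.

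As a function of $(s,v,\zeta,w)$, $\alpha$ is $O(\varrho^2)$, with gradient $O(\varrho)$ and Hessian $O(1)$. The map $r\mapsto\zeta$ has a Jacobian of norm at most 1 that is $O(1/\varrho)$-Lipschitz. So $\alpha$ also has an $O(1)$-Lipschitz gradient in the original variables. The last claim follows from $E\lesssim G$ and $\nabla_s\alpha=c_2B\nabla_sG$. ∎

The following lemma shows that the defender's gradient controls the defender's loss.

**Lemma B.3.** *Let $\mu,\mu'\in[0,1]$ and $\nu_v+\nu_w\le n$. Put $F=\mu\alpha+\mu'E+\nu_v+\nu_w$ and $g=\|\nabla_{(v,w)}F\|$. Then*

$$F\lesssim\sqrt n\,g+\min\{1,\sqrt m\,g\}.$$

*Proof.* All contributions to $\nabla_vF$ are entrywise nonpositive, so $\sqrt{\nu_v}\le g$ and $\nu_v\le\sqrt n\,g$. The coefficient of $\nabla\ell_i$ is at least $c_2(\mu+\mu')\omega_iA(s_i)$. Lemma B.1 gives $\|\nabla\ell_i\|+\sqrt{\nu_v}\ge\ell_i/(8\sqrt m)$. Therefore

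$$(\mu+\mu')G\lesssim\min\{1,\sqrt m\,g\}.\tag{9}$$

Next, $\sqrt q\le\|\zeta\|+\sqrt{\nu_w}\le3\varrho$, so $\alpha=q+c_2GB$. Since $E+GB\lesssim G$, it remains to bound $\mu q+\nu_w$.

All contributions to $\nabla_wF$ are entrywise nonpositive except $\mu c_2G\nabla_wB$. Hence, for an absolute $C_2$,

$$X:=\mu\sqrt q+\sqrt{\nu_w}\le g+C_2\mu G.$$

If $X\ge2C_2\mu G$, then $X\le2g$, and so $\mu q+\nu_w\lesssim\sqrt n\,g$. Otherwise $q$ and $\nu_w$ are $O(1)$, so $\mu q+\nu_w\lesssim X\lesssim\mu G$, and (9) applies. ∎

We now turn to the decoy. Put $c_1=1/(64C_1)$.

**Lemma B.4.** *For a sufficiently large absolute constant $\Lambda$, the following holds. Let $\lambda\in[0,1]$, $\nu_r\le n$ and $F=\nu_r-\lambda\alpha$. Then:*

1. $\nu_r\lesssim\sqrt n\,(\|\nabla_rF\|+\lambda G)$.
2. *If $G\ge c_1^2$ and $\alpha\le2n/c_1$, then $\|\nabla_rF\|\gtrsim\lambda$.*

*Proof.* We have $\|r\|\le4\varrho$, so concavity of $S$ gives $\gamma\ge1/2$ and $\gamma\ge S':=S'(\|r\|/\varrho)$. Put $r_j^-=(-r_j-\tau)_+$ for $j\le M$, and $r_j^-=0$ otherwise. For any function $Q(\zeta)$ with gradient $g$,

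$$\nabla_r(\nu_r-Q)=-\gamma g-2r^-+\vartheta r,\qquad \vartheta=(\gamma-S')\frac{\langle g,r\rangle}{\|r\|^2}+\frac{2(\|r\|-3\varrho)_+}{\|r\|},\tag{10}$$

where $\vartheta=0$ if $\|r\|\le\varrho$. The inner product of this gradient with $r$ is

$$\langle\nabla\nu_r,r\rangle-S'\langle g,r\rangle.\tag{11}$$

(1) Take $Q=9\lambda\varrho^2S(q/(9\varrho^2))$. Then $g\ge0$, and (10) differs from $\nabla_rF$ by $O(\lambda G)$.

If $S'\langle g,r\rangle\le0$, then (11) is at least $2\nu_r$, and the claim follows from $\|r\|\lesssim\sqrt n$. Otherwise $\|r\|<3\varrho$ and $\vartheta\ge0$. Every coordinate of (10) with $r_j^->0$ is then at most $-2r_j^-$. So the norm of (10) is at least $2\sqrt{\nu_r}$, and the claim follows again.

(2) Assume $\lambda>0$, and take $Q=\lambda\alpha$. If $\Lambda^2\ge1/c_1$, then $q\le\alpha<9\varrho^2$. By Lemma B.2(2) and the choice of $c_2$,

$$\frac{g_j}\lambda=2e_j\Big[1+c_2G\sum_{l\le j}\chi'(N_l)o_l^2\Big]+2c_2G\chi(N_j)o_j\ \ge\ e_j+2c_2G\chi(N_j)o_j.$$

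Also $\|g\|\le C_3\lambda\sqrt n$, with $C_3$ independent of $\Lambda$.

If $\|r\|\ge3\varrho+\lambda$, then $S'=0$, and (11) gives $\|\nabla_rF\|\ge2\lambda$. Otherwise $|\vartheta|\le\epsilon_0\lambda$, where $\epsilon_0=(C_3+2)/\Lambda$. We take $\Lambda$ large enough that $\epsilon_0\le c_2c_1^2/15$.

For $j\le M$ we have $|r_j|\le2e_j+2(w_j-\tau)_+ +r_j^-+6\tau$. So (10) gives

$$-\frac{\partial_{r_j}F}\lambda\ge V_j-\epsilon_0\big(2(w_j-\tau)_+ +6\tau\big),\qquad V_j:=\frac{e_j}4+c_2G\chi(N_j)o_j+r_j^-.$$

Consequently, every index set $J$ with $\sum_{j\in J}(w_j-\tau)_+^2\le1$ satisfies

$$\|\nabla_rF\|\ge\lambda(\|V_J\|-3\epsilon_0).\tag{12}$$

Let $k$ be the largest index with $N_k>1$, or $k=0$ if there is none. We distinguish two cases.

- Suppose $k\ge1$ and $\sum_{l\ge k}(w_l-\tau)_+^2\le1/2$. Take $J=\{k,\dots,M\}$. Then $\|e_J\|^2>1/2$, so $\|V_J\|\ge1/6$.
- Otherwise take $J=\{k+1,\dots,M\}$, on which $N_j\le1$. We claim that $(S(w_{j-1})_+)_{j\in J}$ has norm at least $1/2$. For $k=0$, this follows from $w_0=1$. For $k\ge1$, the bound $w_M<1/2$ gives $\sum_{l=k}^{M-1}(w_l)_+^2>1/4$, and we use $S(t)\ge\min\{t,1\}$. Since $o_j+r_j^-\ge S(w_{j-1})_+-3\tau$, we obtain $\|V_J\|\ge0.4c_2c_1^2$.

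In both cases, (12) gives $\|\nabla_rF\|\ge0.2c_2c_1^2\lambda$. ∎

We can now combine the two gadgets.

**Lemma B.5.** *For a sufficiently small absolute $\eta$, there are absolute constants $L_0,C_4$ such that the following holds whenever $R\ge C_4\sqrt n$. The gradient of $f$ is $L_0$-Lipschitz,*

$$\Phi(x)=\eta P_1^2/n+\mathrm{pen}(x),\qquad \Psi(y)=-\eta P_2^2/n-\mathrm{pen}(y),\tag{13}$$

*and $f$ has a saddle point of value 0. Assumption 2 holds with constant $\max\{1,C_4n/R\}$ and slack $O(1)$. If $m=n^2$, it holds with slack 0.*

*Proof.* **Smoothness and best responses.** The function $H/(\eta n)$ is a fixed function, with Lipschitz gradient, of the six bounded quantities $P_i/n$, $E_i/n$, $\alpha_i/n$. Each of $P_i,E_i,\alpha_i$ has an $O(1)$-Lipschitz gradient of norm $O(\sqrt n)$. The chain rule gives smoothness and $\|\nabla H\|\lesssim\eta\sqrt n$.

We have $0\le U_i\le P_i/n$. Player $x$ can set its spine to $(2,\dots,2)$ and all other coordinates to zero. This makes $P_1=U_1=\varphi_2=\mathrm{pen}(x)=0$ and $U_2=P_2/n$. This proves the formula for $\Psi$, and symmetry gives the one for $\Phi$. The two such strategies form a saddle point. In particular,

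$$f-\Psi=\eta n\big[U_1^2+(P_2/n)^2-U_2^2\big]+\mathrm{pen}(x).\tag{14}$$

Regard $H$ as a function of $P_i,E_i,\alpha_i$. Since $H$ is nondecreasing in $\varphi_2$, differentiation gives

$$\frac{\partial H}{\partial P_1}\ge2\eta U_1,\qquad -\frac{\partial H}{\partial E_1}=2\eta\varphi_1U_1,\qquad \mu':=\frac{\partial H}{\partial E_2}=2\eta\varphi_2U_2,$$

$$\lambda:=-\frac{\partial H}{\partial\alpha_1}=2\eta\varphi_1\Big[\frac{U_1}{1+7a_2}+\frac{7U_2a_2}{(1+7a_1)^2}\Big],\qquad \mu:=\frac{\partial H}{\partial\alpha_2}=2\eta\varphi_2\Big[\frac{U_2}{1+7a_1}+\frac{7U_1a_1}{(1+7a_2)^2}\Big].$$

Choose $\eta\le1/2$ so that $\lambda,\mu,\mu'\le1$ and $\|\nabla H\|\le\sqrt n/2$ everywhere. On the ball, the maximum in Assumption 2 equals

$$\mathcal G=\langle\nabla_xf,x\rangle+R\|\nabla_xf\|.$$

**Large penalty.** Suppose $\mathrm{pen}(x)>n$. The definitions give $\langle\nabla\mathrm{pen},x\rangle\ge2\,\mathrm{pen}$ and $\|\nabla\mathrm{pen}\|\ge2\sqrt{\mathrm{pen}}$. For the latter, note that the gradients of the two terms of $\nu_r$ have nonnegative inner product. Therefore

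$$\mathcal G\ge2\,\mathrm{pen}+R(2\sqrt{\mathrm{pen}}-\sqrt n)\ge2\,\mathrm{pen}\ge f-\Psi.$$

From now on, assume $\mathrm{pen}(x)\le n$, and let $s,r,v,w$ denote the blocks of $x$. Put

$$Z=\|\nabla_xf\|+\tfrac1n\min\{1,\sqrt m\,\|\nabla_xf\|\}.$$

We show in Steps 1–3 that $f-\Psi\lesssim nZ$.

**Step 1: the defending blocks.** We have

$$\mu\alpha_2+\mu'E_2=2\eta n\Big[U_2\Delta_2+\frac{7U_1a_1a_2}{(1+7a_2)^2}\Big].$$

Since $a_2\lesssim1$, Lemma B.3 gives

$$U_2\Delta_2+U_1a_1a_2+(\nu_v+\nu_w)/n\lesssim Z.\tag{15}$$

**Step 2: the attacking blocks.** We claim that

$$U_1\min\{1,\sqrt{P_1}\}\lesssim Z.\tag{16}$$

The vectors $\nabla P_1$ and $\nabla\nu_s$ are entrywise nonpositive, and $\lambda\le2\eta\varphi_1U_1+14\eta U_2\Delta_2$. Lemmas B.1 and B.2(3) thus give

$$\max\Big\{\frac{\eta U_1}8\min\{1,\sqrt{P_1}\},\ \sqrt{\nu_s}\Big\}\le\|\nabla_sf\|+C_1\sqrt{G_1}\,\big(2\eta\varphi_1U_1+14\eta U_2\Delta_2\big).\tag{17}$$

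This proves (16) if $G_1=0$. So assume $G_1>0$, which implies $P_1\ge1$, and assume $U_1>0$.

If $\varphi_1\sqrt{G_1}\le1/(32C_1)$, the $U_1$ term on the right of (17) can be absorbed on the left, and (15) gives the claim. Otherwise $\varphi_1\ge c_1$ and $G_1\ge c_1^2$, and there are two cases.

- If $\alpha_1\le2n/c_1$, Lemma B.4(2) gives $Z\gtrsim\lambda\gtrsim U_1$.
- If $\alpha_1>2n/c_1$, then $a_1>2$. Since $U_1>0$, we have $a_1<1+7a_2$, so $a_2>1/7$. Now (15) gives $U_1\lesssim Z$.

This proves (16). It follows that $U_1+\lambda\lesssim Z$ whenever $G_1>0$. Hence (17) and Lemma B.4(1) give $\nu_s+\nu_r\lesssim\sqrt n\,Z$ in all cases.

**Step 3: the gap.** Steps 1 and 2 bound $\mathrm{pen}(x)$ by $O(nZ)$. Also $U_1^2\le U_1P_1/n\lesssim Z$ by (16).

If $U_2\ge P_2/(2n)$, then $(P_2/n)^2-U_2^2\le3U_2\Delta_2\lesssim Z$.

Otherwise $\Delta_2>P_2/(2n)$, so $\varphi_2>0$ and $P_1>n/2$. We check that $\Delta_1<1/4$. If $P_2\le n/2$, then $\Delta_1=0$. If $P_2>n/2$, we use $E_i/n\le1/20$, valid for large $n$, to get $a_2/(1+7a_1)\ge1/5$. The product of the two fractions $a_i/(1+7a_j)$ is at most $1/49$, so $\Delta_1\le1/20+5/49<1/4$. Thus $U_1\ge1/4$, and (16) gives $Z\gtrsim1$.

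In both cases, (14) is $O(nZ)$. So $f-\Psi\lesssim n\|\nabla_xf\|+1$ always, and $f-\Psi\lesssim n\|\nabla_xf\|$ when $m=n^2$.

**Step 4: the boundary of the ball.** The coordinates of $x$ on which $\nabla_xf$ is nonzero have total norm $O(\sqrt n)$, as we check block by block.

- We have $\|r\|\le4\varrho$.
- The negative parts of the used coordinates of $s,v,w$ have norm $O(\sqrt n)$, because $\mathrm{pen}(x)\le n$.
- The derivative vanishes at coordinates with $s_j\ge5$ or $v_{i,j}\ge5/\sqrt m$.
- A positive $w_j$ has nonzero derivative only if $w_j<\zeta_j$, or $N_j<2$, or $w_j<3$ and $j$ is either $M$ or the predecessor of the suffix $\{l:N_l<2\}$.

Hence $|\langle\nabla_xf,x\rangle|\lesssim\sqrt n\,\|\nabla_xf\|$. For large $C_4$ this gives $\mathcal G\ge R\|\nabla_xf\|/2$, which completes the proof. ∎

It remains to show that the game reveals information slowly. Let $\theta=\min\{\tau,1/\sqrt m\}$, and call a used coordinate *inert* if its absolute value is below $\theta$. Put $h=m/2$. Give $s_i$ the *level* $(i-1)h$, and give $v_{i,j}$ the level $(i-1)h+\min\{j,h\}$.

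Any integer $0\le k<Ih$ can be written as $k=(i-1)h+j-1$ with $1\le i\le I$ and $1\le j\le h$. We call $v_{i,j}$ the *successor* of $k$. It has level $k+1$.

**Lemma B.6.** *Fix $t<M$ and, for each gadget, a level $k<Ih$. Consider the open set on which, in each gadget, all coordinates of level above $k$ and all $r_l,w_l$ with $l>t$ are inert. On this set $P_1,P_2\ge3n/4$, and $f$ depends on each gadget only through:*

- *the norm $\|r\|$;*
- *the coordinates of level at most $k$, and the successor of $k$;*
- *the coordinates $r_l,w_l$ with $l\le t+1$.*

*Proof.* Let $v_{i,j}$ be the successor. The coordinates $s_l$ with $l>i$ are inert, so the summands of $P$ beyond index $i+1$ equal 1. Thus $P\ge n-I-1\ge3n/4$ in both gadgets, and $\varphi_1=\varphi_2=1$. So $H$ depends on each gadget only through $P-E$ and $\alpha$.

The summands of $G$ and $E$ beyond index $i$ vanish. Since $w_M$ is inert, $\omega_i=1$, and no weight depends on an inert coordinate.

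The last $m-j$ summands in lock $i$ equal 1. Hence $\ell_i\ge1/2$, and $\ell_i$ depends only on $v_{i,1},\dots,v_{i,j}$. The $i$th summand of $E$ is therefore

$$K_0A(s_i)\ell_i-1+\psi(s_{i+1}+A(s_i)).$$

In $P-E$, it cancels the only dependence on $s_{i+1}$.

In the decoy, $e_l=(w_l-\tau)_+=0$ for $l>t$, and $o_l=0$ for $l>t+1$. Inert coordinates contribute nothing to the coordinatewise penalties. ∎

### B.3 Proof of Theorems 4.2 and 5.1

**The oracle.** At a point $z=(x,y)$, take in each gadget the largest level of a non-inert coordinate, or 0 if there is none. If this level is below $Ih$, mark its successor, which is inert. Let $\Pi_z$ set the marked coordinates to zero, and put $g^\flat(z)=\Pi_z\nabla f(\Pi_zz)$. With a fresh coin $\xi\sim\mathrm{Bernoulli}(\pi)$, the oracle returns

$$g^\flat(z)+\frac\xi\pi\big(\nabla f(z)-g^\flat(z)\big).$$

This estimate is unbiased. There are at most two marked coordinates. Each has size below $1/\sqrt m$, and the derivative of $f$ in it is $O(1/\sqrt m)$. By smoothness, $\|\nabla f-g^\flat\|\lesssim1/\sqrt m$, so the variance is $O((1/\pi-1)/m)$.

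**Random rotation.** Set $M=T+1$, and rotate the eight blocks by independent Haar orthogonal matrices. This preserves the domains and all the assumptions. Each used coordinate is now the inner product of its block with a random unit vector, which we call its direction. Let $N_0=2(n+Im+2M)$ be the number of these directions.

Condition on the algorithm's randomness and on the coins. Let $k_t=\xi_1+\dots+\xi_t$, and suppose $k_T<Ih$. Call a direction *revealed at time $t$* if it has level at most $k_t$, or if it belongs to $r_l$ or $w_l$ with $l\le t$.

Suppose that, at query $t+1$, all coordinates unrevealed at time $t$ are inert. By Lemma B.6, the answer is a function of the query and of the directions revealed at time $t+1$. Indeed, if $\xi_{t+1}=1$, every marked direction is revealed at that time. If $\xi_{t+1}=0$, the marked coordinates are removed from both the argument and the answer.

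Now run the algorithm on simulated answers, each computed as if the coordinates still unrevealed after that answer were zero. Count the output as query $T+1$. In this run, query $t+1$ depends only on the directions revealed at time $t$. Given those, each other direction is uniform on the unit sphere of a subspace of dimension at least $d-N_0$. By Chebyshev's inequality and a union bound, the probability that an unrevealed coordinate is ever non-inert is at most

$$\frac{(T+1)N_0R^2}{\theta^2(d-N_0)}.$$

Choose $d$ to make this at most $1/8$. Outside this event, induction shows that the simulated and the real runs coincide. The output then has $P_1\ge3n/4$, so (13) gives $\Phi(\hat x)-\Phi^*\ge\eta n/2$.

If $T\le Ih/(8\pi)$, Markov's inequality gives $\mathbb P(k_T\ge Ih)\le1/8$. Averaging over the rotations, we find a fixed rotation for which

$$\mathbb E[\Phi(\hat x)-\Phi^*]\ge3\eta n/8.\tag{18}$$

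**Rescaling.** Replace $f(z)$ by $\varsigma f(z/u)$, and choose

$$\varsigma=\frac{4\varepsilon}{\eta n},\qquad u=\sqrt{\varsigma L_0/L},\qquad R=\frac D{2u}\asymp\sqrt{\frac{nLD^2}\varepsilon}.$$

The new game is $L$-smooth on balls of diameter $D$, and the right side of (18) becomes $3\varepsilon/2$.

Since $CR\asymp\sqrt{n\kappa}$, we have $C_4n/R\le C$ when $n$ is the largest multiple of 8 below a suitably small absolute multiple of $\kappa$. If the constant in $\varepsilon\le cLD^2$ is small enough, then $R\ge C_4\sqrt n$ and $n\asymp\kappa$ is sufficiently large. Lemma B.5 therefore gives dominance with constant $C$.

**Proof of Theorem 4.2.** Take $m=n^2$, so that the slack is zero and $Ih=n^3/16$. Rescaling multiplies the variance by $\varsigma^2/u^2\asymp L\varepsilon/n$, which makes it $O((1/\pi-1)L\varepsilon/n^3)$. Assumption 3 thus holds with

$$\frac1\pi=1+\frac{c_3\sigma^2n^3}{L\varepsilon}$$

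for a small absolute $c_3>0$. So (18) applies whenever

$$T\le\frac{n^3}{128}\Big(1+\frac{c_3\sigma^2n^3}{L\varepsilon}\Big)\asymp\kappa^3+\frac{\sigma^2\kappa^6}{L\varepsilon}.$$

Since $R^2\lesssim n\kappa$, the dimension is polynomial in $\kappa$ and $T$. ∎

**Proof of Theorem 5.1.** Take $\pi=1$, so that the oracle is exact, and choose $m$ with $Ih\ge8T$. Then (18) applies. By Lemma B.5, the rescaled game has a saddle point and slack $O(\varsigma)=O(\varepsilon/\kappa)$, uniformly in $m$. This slack is at most $\delta$ when $c'$ is large enough. ∎
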